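# PURIFY: Gaussian-Noise Algorithms and Optimal PCA under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many efficient private algorithms, from noisy gradient descent to private PCA, repeatedly add Gaussian noise to sums of per-record vectors. They satisfy only $(\varepsilon,\delta)$-differential privacy. The known routes to $\delta=0$ have two drawbacks: $(i)$ generic conversion inflates the noise by about $\sqrt d$ in dimension $d$, and $(ii)$ exponential mechanisms over convex relaxations must be designed for each problem. We introduce PURIFY, a polynomial-time rejection rule that makes *every* adaptive algorithm of this form purely private. The algorithm is run on a $\Theta(\varepsilon)$ fraction of the data. Its transcript is released unchanged, with high probability, whenever the Gram matrix of the per-record vectors has a small diagonal and spectral norm at most one. There is no further dependence on the dimension or the number of rounds. We show that the spectral condition is necessary up to a logarithmic factor. As an application, we obtain a polynomial-time $\varepsilon$-private algorithm for stochastic PCA with the optimal error $\tilde O(\kappa\gamma\sqrt{d/(\varepsilon n)})$, assuming only second moments.

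## 1 Introduction

Differential privacy (DP) [12] comes in two forms. Pure DP bounds the likelihood ratio of every outcome on neighboring datasets by $e^\varepsilon$. Approximate DP allows an additive slack $\delta$. High-dimensional algorithms usually settle for the second form because they rely on Gaussian noise, which is unbiased, isotropic, and averages out over many iterations.

Principal Component Analysis (PCA) shows what is at stake. Liu, Kong, Jain, and Oh [25] gave an efficient $(\varepsilon,\delta)$-DP algorithm, DP-PCA, that needs only $\tilde O(d)$ light-tailed samples and whose error vanishes with the randomness in the data. Their matching lower bound is for *pure* DP, which their algorithm does not satisfy. The obstacle is that power iteration starts with a signal of size $1/\sqrt d$. It tolerates isotropic noise of constant length, but not an arbitrary error of that length. This raises a question that goes beyond PCA: *when can an algorithm keep its Gaussian noise and still be purely private?*

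We answer it in terms of one matrix. Stack the vectors that record $i$ contributes during a run, in units of the noise, into a vector $g_i$, and let $K_{ij}=\langle g_i,g_j\rangle$. Approximate privacy is known to be controlled by the diagonal of $K$. We show that pure privacy is controlled by the diagonal together with the spectral norm.

Our main result (Theorem 5.1) is a wrapper, PURIFY, that runs a given algorithm on a random subsample and then decides whether to release the transcript. It is $\varepsilon$-DP for every algorithm of this form and every dataset. If $\|K\|\le1$ and $K_{ii}\lesssim1/\log n$ on a typical run, its output is close in total variation to that of the unmodified algorithm on the subsample. No convexity or smoothness is needed. Theorem 5.3 shows that in high dimension the spectral condition is necessary, up to a factor $O(\log n)$, even with unlimited computation.

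The condition holds in standard statistical settings. We answer $T$ adaptive mean queries with bounded second moments under pure DP, with an error that splits into isotropic Gaussian noise and a remainder of length $\tilde O(\sqrt{d/(\varepsilon n)})$ (Theorem 6.1). The remainder depends on $T$ only logarithmically. This gives nearly optimal polynomial-time algorithms for nonsmooth convex optimization (Corollary 6.2) and for PCA in the model of [25], without its tail assumption (Theorem 6.3).

Section 2 fixes the setting. Section 3 describes a natural rejection rule, and Section 4 repairs its two defects. Section 5 presents PURIFY, and Section 6 applies it. Full proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $(\cdot)_+$ for the coordinatewise positive part. We set $\mathrm{clip}_R(x)=x\min\{1,R/\|x\|\}$. The letters $C,c$ denote positive universal constants, and $\tilde O$ hides logarithmic factors. Running times count real arithmetic operations and exact draws of Gaussian and Bernoulli variables.

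## 2 Problem formulation and background on DP

### 2.1 Gaussian protocols and stochastic PCA

A dataset is a tuple $S=(x_1,\dots,x_n)$.

**Definition 2.1 (Gaussian protocol).** A Gaussian protocol consists of measurable maps $g^{(t)}(i,x;y_{<t})\in\mathbb R^{d_t}$ for $t\in[T]$. A run on $B\subseteq[n]$ computes
$$y_t=\sum_{i\in B}g^{(t)}(i,x_i;y_{<t})+z_t,\qquad z_t\sim\mathcal N(0,\mathbf I_{d_t})\text{ independent}.$$
Let $D=\sum_td_t$. Stacking the rounds gives the transcript $y$, the noise $z$, and the contribution $g_i=g_i(y)$ of record $i$, all in $\mathbb R^D$. The Gram matrix of the run is $K_B=(\langle g_i,g_j\rangle)_{i,j\in B}$.

This covers noisy gradient methods [1] on arbitrary losses with a public minibatch schedule, and the noisy power method [16]. It allows momentum, preconditioning, and centers or noise levels chosen from earlier outputs. The transcript has density
$$p_B(y)=(2\pi)^{-D/2}\exp\Big(-\tfrac12\Big\|y-\sum_{i\in B}g_i(y)\Big\|^2\Big).\tag{1}$$
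Once $y$ is fixed, $g_i(y)$ depends on no record other than $x_i$, and not on $B$.

For PCA we use the model of [25], keeping only its mean and variance conditions.

**Assumption 1.** The matrices $A_1,\dots,A_n\in\mathbb R^{d\times d}$ are i.i.d. Their mean $\Sigma$ is symmetric positive semidefinite, with top eigenvalues $\lambda_1>\lambda_2$ and top eigenvector $v_1$. We set $\kappa=\lambda_1/(\lambda_1-\lambda_2)$. For some $\gamma>0$ and all unit vectors $u,v$,
$$\mathbb E\big[(u^\top(A_i-\Sigma)v)^2\big]\le\gamma^2\lambda_1^2.$$

For $A_i=x_ix_i^\top$ with $x_i\sim\mathcal N(0,\Sigma)$, one can take $\gamma^2=2$.

### 2.2 Background on Differential Privacy

**Definition 2.2 ([12]).** Two datasets are neighbors if they differ in one record. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(S)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(S')\in E)+\delta$ for all neighbors $S,S'$ and all events $E$. It is $\varepsilon$-DP, or purely private, if this holds with $\delta=0$.

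Throughout, $\varepsilon\in(0,1]$, and we set
$$q=\varepsilon/50,\qquad n_0=qn.$$
A *reference run* of a protocol places each index in $B$ independently with probability $q$ and runs the protocol on $B$.

### 2.3 Comparisons with existing results

Lin, Wang, Ma, and Wang [22] convert approximate DP to pure DP by randomized post-processing. For a $d$-dimensional output this needs $\log(1/\delta)\gtrsim d$, which multiplies Gaussian noise by about $\sqrt d$. The privacy term of DP-PCA is $\tilde O(\kappa\gamma d\sqrt{\log(1/\delta)}/(\varepsilon n))$, so this route needs at least $d^{3/2}$ samples.

The sum-of-squares exponential mechanism [18, 19] estimates one mean with bounded covariance to error $\tilde O(\sqrt{d/(\varepsilon n)})$ under pure DP. Composing $T$ such estimates gives errors of length $\tilde O(\sqrt{dT/(\varepsilon n)})$, with no guarantee on their direction. Chen, Sridharan, and Steurer [9] recently extended this approach to sparse and low-rank problems by sketching a convex relaxation. Their results include a subspace estimator with privacy cost linear in $d$, used for list-decodable mean estimation. These methods start from a convex relaxation of the task. PURIFY starts from an existing iterative algorithm.

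For purely private PCA of Gaussian data, the efficient exponential mechanism [8, 21] has a sample bound of order $d^2$. The algorithm of Asi, Ullman, and Zakynthinou [2] uses $\tilde O(d)$ samples but is computationally inefficient.

## 3 First attempt: rejecting runs with large privacy loss

By (1), the privacy loss of a record $i\in B$ is
$$\log\frac{p_B(y)}{p_{B\setminus i}(y)}=\langle z,g_i\rangle+\tfrac12\|g_i\|^2.$$
The following standard bound shows that it is usually small when $\|g_i\|^2$ is small.

**Lemma 3.1.** Suppose each $u_t$ is determined by the data, $B$, and $z_{<t}$. Then for all $s,\tau>0$,
$$\mathbb P\Big(\sum_t\langle z_t,u_t\rangle>s\ \text{ and }\ \sum_t\|u_t\|^2\le\tau\Big)\le e^{-s^2/(2\tau)}.$$

*Proof.* The variable $\exp\big(\theta\sum_t\langle z_t,u_t\rangle-\frac{\theta^2}2\sum_t\|u_t\|^2\big)$ has mean one. Apply Markov's inequality with $\theta=s/\tau$. ∎

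This is the usual proof of approximate privacy [7], with $\delta$ accounting for the exceptional runs. The algorithm knows $z$, so it can recognize those runs. A first attempt is therefore to discard the run whenever some $\langle z,g_i\rangle$ exceeds one.

This rule is not purely private. The next example indicates what it overlooks.

**Example 3.2 (Orthogonal and parallel records).** Take $k$ vectors of squared length $\tau$. If they are orthogonal, deleting all of them changes the output by $k\tau/2$ in Kullback–Leibler divergence. If they are equal, the change is $k^2\tau/2$. Pure DP permits only linear growth in $k$. The two Gram matrices have the same diagonal, but their spectral norms are $\tau$ and $k\tau$.

**Definition 3.3.** A run is *spread* if $\|K_B\|\le1$ and $\langle z,g_i\rangle\le1$ for all $i\in B$.

Our aim is to accept every spread run, and to treat the other runs in a way that gives pure privacy.

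## 4 Two remaining challenges

**First challenge: the test leaks.** Fix a transcript $y$ and delete record $i$. The noise that explains $y$ changes from $z$ to $z+g_i$, so another record may now fail the test. The transcript is then possible with record $i$ and impossible without it.

We replace the test by a penalty that accounts for all fractional deletions at once. Define
$$\mathcal E_B(y)=\sup_{a\in[0,\infty)^B}\Big\{\tfrac12\Big\|y-\sum_{i\in B}(1-a_i)g_i(y)\Big\|^2-\sum_{i\in B}(a_i+a_i^2)\Big\}\tag{2}$$
and
$$h_B(y)=(2\pi)^{-D/2}\,e^{-\mathcal E_B(y)}\,\mathbb I\{\|K_B(y)\|\le1\}.$$

**Lemma 4.1.** For all $B$ and $y$:

1. $h_B(y)\le p_B(y)$, with equality if the run is spread.
2. $h_B(y)\le e^2\,h_{B\setminus i}(y)$ for every $i\in B$.

*Proof.* Put $z=y-\sum_{i\in B}g_i$ and $b_i=\langle z,g_i\rangle$. Expanding (2) gives $\mathcal E_B=\frac12\|z\|^2+\sup_{a\ge0}\Psi(a)$, where
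$$\Psi(a)=\langle a,b-\mathbf 1\rangle+\tfrac12a^\top K_Ba-\|a\|^2.\tag{3}$$
We have $\Psi(0)=0$, and on a spread run $\Psi(a)\le0$ for all $a\ge0$. This proves the first claim.

Restricting (2) to $a_i=1$ gives $\mathcal E_B\ge\mathcal E_{B\setminus i}-2$. Moreover $K_{B\setminus i}$ is a principal submatrix of $K_B$, so its norm is no larger. This proves the second claim. ∎

The spectral test also makes the penalty computable, because $\Psi$ is strongly concave when $\|K_B\|\le1$.

**Second challenge: absent records cannot be tested.** Lemma 4.1 is one-sided. Adding a record cannot make a transcript much more likely, but can make it impossible.

Subsampling supplies the other side. Each record is left out with probability $1-q$, so it can lower the density of a transcript by a factor of at most $1-q$. By Lemma 4.1, it can raise the density by a factor of at most $1+O(q)$.

## 5 Purely private Gaussian protocols (PURIFY)

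PURIFY combines these two ideas. It uses a random number of trials so that the failure symbol $\bot$ is private too.

> **Algorithm 1: PURIFY**
>
> **Input:** dataset $S$, a Gaussian protocol, $\varepsilon\in(0,1]$, $\zeta\in(0,1/2)$.
>
> 1. Let $M=\lceil1/\zeta\rceil$ and draw $m$ uniformly from $\{0,\dots,M-1\}$.
> 2. Repeat $m$ times:
>    - Perform a fresh reference run, obtaining $B$, $y$, $z$.
>    - If $\|K_B\|>1$, go to the next trial.
>    - Let $b_i=\langle z,g_i\rangle$. Starting at $a=0$, apply $a\leftarrow\frac12(b-\mathbf 1+K_Ba)_+$ a total of $1+\lceil\log_2(1+\|z\|)\rceil$ times.
>    - With probability $e^{-\Psi(a)}$, return $y$.
> 3. Return $\bot$.

**Theorem 5.1.** For every Gaussian protocol, the following hold.

1. *(Privacy)* PURIFY is $\varepsilon$-DP.
2. *(Utility)* On every dataset, PURIFY can be coupled with a reference run so that, outside an event of probability at most $\zeta$, it returns the transcript of that run whenever the run is spread. In particular, the total variation distance between its output and the reference transcript is at most
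$$2\zeta+\mathbb P\Big(\|K_B\|>1\ \text{ or }\ \max_{i\in B}\|g_i\|^2>\frac1{2\log(n/\zeta)}\Big).$$
3. *(Running time)* There are fewer than $1/\zeta$ trials. Each costs one run of the protocol and $O\big(|B|^2D+|B|^3+|B|^2\log(2+\|z\|)\big)$ further operations.

The proof is in Appendix C. Privacy needs no assumption on the vectors $g_i$, not even a bound on their length. The conditions for utility concern only the trajectory that a typical run follows.

**Near-optimality of the spectral condition.** Consider the one-round protocol $y=\sum_{i\in B}x_i+z$ for vectors $x_i\in\mathbb R^D$. Let $K$ be the Gram matrix of all $n$ vectors.

**Corollary 5.2 (Upper bound).** If $\varepsilon\|K\|\le1$ and $\max_i\|x_i\|^2\le1/(2\log(n/\zeta))$, then the output of PURIFY is within total variation distance $3\zeta$ of the reference transcript.

These hypotheses are preserved by rotating the data and by replacing records with zero. On any family of datasets closed under those two operations, the spectral condition is nearly necessary in high dimension.

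**Theorem 5.3 (Lower bound).** There is a universal constant $C$ with the following property. Let $D\ge Cn$, and let $x_1,\dots,x_n\in\mathbb R^D$ be any vectors with $\|x_i\|\le1$ and $\varepsilon\|K\|\ge C\log(en)$. For every $\varepsilon$-DP algorithm there are an orthogonal matrix $O$ and a set $U\subseteq[n]$ such that, on the dataset $(Ox_i\,\mathbb I\{i\in U\})_{i\le n}$, its output has total variation distance at least $1/4$ from the reference transcript.

The proof is in Appendix B.1.

## 6 Private mean estimation for adaptive stochastic gradients

We now verify the spectral condition from second moments alone. Let the records be independent, let $P$ be the average of their laws, and write $\mathbb E_P$ for expectation over $x\sim P$. This covers i.i.d. samples. It also covers a fixed dataset, with $P$ its empirical distribution.

An algorithm chooses queries $\phi_1,\dots,\phi_T$ that map records to $\mathbb R^d$, each based on the earlier answers. A query is *admissible* if $\mathbb E_P\langle u,\phi(x)\rangle^2\le1$ for all unit $u$. Set
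$$\Lambda=\log\frac{4ndT}\zeta,\qquad R=\sqrt{\frac{n_0}\Lambda},\qquad\sigma=30\sqrt{\frac T{n_0}},\qquad\rho=31\sqrt{\frac{d\Lambda}{n_0}}.$$
With $c_t=\mathrm{clip}_R\circ\phi_t$, the answer to query $t$ is
$$\hat\mu_t=\frac1{n_0}\sum_{i\in B}c_t(x_i)+\sigma z_t.\tag{4}$$
This is a Gaussian protocol with $y_t=\hat\mu_t/\sigma$ and $g^{(t)}=c_t/(n_0\sigma)$. All rounds use the same subsample.

**Theorem 6.1.** PURIFY applied to (4) is $\varepsilon$-DP. Under the coupling of Theorem 5.1, the following hold for the reference run with probability at least $1-2\zeta$.

1. For each $t$ such that $\phi_1,\dots,\phi_t$ are admissible,
$$\hat\mu_t=\mathbb E_P\phi_t+e_t+\sigma z_t\ \text{ with }\ \|e_t\|\le\rho,\qquad\text{and}\qquad\Big\|\sum_{i\in B}c_t(x_i)c_t(x_i)^\top\Big\|\le16n_0.$$
2. If all $T$ queries are admissible, PURIFY returns the transcript of this run.

The factor $\sqrt T$ multiplies only the Gaussian noise, which iterative methods average away. Projected subgradient descent is the simplest example. Proofs of the theorem and of the next corollary are in Appendix D.

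**Corollary 6.2 (Convex optimization).** Let $f(\cdot;x)$ be convex on a closed convex set $\mathcal W\subset\mathbb R^d$ of diameter $W$. Suppose it has measurable subgradients with $\mathbb E_P\langle u,\nabla f(w;x)\rangle^2\le\Gamma^2$ for all $w\in\mathcal W$ and all unit $u$. Given subgradient and projection oracles, a polynomial-time $\varepsilon$-DP algorithm finds $\hat w$ such that, with probability at least $0.99$,
$$\mathbb E_Pf(\hat w;x)-\min_{w\in\mathcal W}\mathbb E_Pf(w;x)\le C\,\Gamma W\sqrt{\frac{d\log(2nd)}{\varepsilon n}}.$$

For comparison, the classical pure-DP bound for $G$-Lipschitz losses has privacy term $GWd/(\varepsilon n)$ [4]. Isotropic gradients have $G\gtrsim\Gamma\sqrt d$, so that bound needs $d^{3/2}$ samples.

### 6.1 Purely private PCA

Divide the data by $\lambda_1$, so that $\lambda_1=1$. With suitable universal constants $C_1,C_2$, set
$$\Gamma=\sqrt{1+\gamma^2},\quad\ell=\log\big(n(1+1/\gamma)\big),\quad T_0=\lceil C_1\kappa\ell\rceil,\quad J=\lceil2\ell\rceil,\quad\nu=C_2\kappa\ell^2\sqrt{d/n_0}.$$
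Also set $\lambda=1-1/(2\kappa)$ and $\bar A=A\,\mathbb I\{\|A\|_F\le\Gamma\sqrt{n_0d}\}$.

The algorithm has $J+1$ blocks of $T_0$ rounds, so $T=(J+1)T_0$. Unused rounds ask the zero query. It runs inside PURIFY with $\zeta=0.001$, and returns an arbitrary unit vector on $\bot$.

> **Algorithm 2: Purely private PCA**
>
> 1. *Search.* Set $w_1=0$. For $t=1,\dots,T_0$: if $\|w_t\|\le1$, ask $\phi(A)=\bar Aw_t/\Gamma$ and set $w_{t+1}=\Gamma\hat\mu/\lambda$. Otherwise set $w_{t+1}=w_t$.
> 2. Set $w=w_{T_0+1}/\|w_{T_0+1}\|$.
> 3. *Refinement.* For $j=1,\dots,J$, as long as $r=2^{-j}$ is at least $16\gamma\nu$:
>    - Set $s=2(\gamma+r)$.
>    - Repeat $T_0$ times: ask $\phi(A)=(A-\mathbf I)w/s$ and set $w\leftarrow w+s\hat\mu$.
>    - Set $w\leftarrow w/\|w\|$.
> 4. Return $w$.

**Theorem 6.3.** Algorithm 2 is $\varepsilon$-DP on all inputs. Suppose Assumption 1 holds with known $\lambda_1,\kappa,\gamma$, and that $\varepsilon n\ge C\kappa^2(1+\gamma^2)d\,\ell^4$. Then it runs in polynomial time and, with probability at least $0.99$,
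$$\sin(w,v_1)\le C\kappa\gamma\,\ell^2\sqrt{\frac d{\varepsilon n}}.$$

Both features of DP-PCA are thus available with $\delta=0$: the sample size is nearly linear in $d$, and the error scales with $\gamma$. The tail condition of [25] and its requirement $n\ge e^{\kappa^2}$ are not needed. For Gaussian data and constant $\varepsilon$, the error is the non-private rate $\tilde O(\kappa\sqrt{d/n})$.

Both applications are optimal up to logarithmic factors. The PCA bound below is the case $\delta=0$ of [25, Theorem 5.4], extended to arbitrary $\kappa$ and $\gamma$. The proof is in Appendix B.2.

**Theorem 6.4 (Lower bounds).** Let $\varepsilon n\ge d\ge C$, $\kappa\ge1$, and $\gamma,\Gamma>0$. Every $\varepsilon$-DP algorithm has, with probability at least $1/2$:

1. error $\sin(\hat v,v_1)\ge c\min\{1,\kappa\gamma\sqrt{d/(\varepsilon n)}\}$ on some distribution satisfying Assumption 1 with $\lambda_1=1$ and these $\kappa,\gamma$;
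2. excess risk at least $c\,\Gamma\sqrt{d/(\varepsilon n)}$ on some instance of Corollary 6.2 on the unit ball.

### 6.2 Proof sketch of Theorems 6.1 and 6.3

The queries depend on the data, so matrix concentration does not apply directly. However, as long as the run is spread, its density equals $h_B$. Lemma 4.1 then shows that conditioning on the transcript raises the probability of any record value by at most a constant factor. A matrix Chernoff bound survives this change of measure, so the run stays spread for another round.

For PCA, the bias from clipping can be much larger than the initial signal. We show that this bias is a Lipschitz function of the iterate, with a constant below the spectral gap. Two runs that start apart along $v_1$ therefore separate exponentially fast. Only a thin slab of starting points can remain in the unit ball, and every other run leaves it near $\pm v_1$. The refinement stage then shrinks the noise together with the current error. Appendix E gives the details.

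## 7 Discussion

An adaptive Gaussian-noise algorithm can be made purely private efficiently, and the spectral norm of its Gram matrix determines the cost. For gradients of high effective rank that cost is small.

The result has limits. The transcript is released only after the run ends, so the protocol cannot interact with an outside analyst. Amplification from secretly sampled minibatches is not covered. We work with exact arithmetic and do not address finite precision or timing channels. Theorem 6.3 assumes that $\lambda_1$ and bounds on $\kappa$ and $\gamma$ are known, although privacy does not depend on their being correct.

For Gaussian data and $\varepsilon\to0$, our rate $\sqrt{d/(\varepsilon n)}$ is worse than the rate $\sqrt{d/n}+d/(\varepsilon n)$ of [25]. We do not know whether the latter can be reached in polynomial time with $\delta=0$.

# Appendix

## A Related work

**Pure privacy.** The penalty (2) is a one-sided Lipschitz envelope of a log-density. Envelopes over all datasets are used to extend private algorithms in [5], without efficiency guarantees. An extension lemma used in an efficient algorithm appears in [9]. Envelopes over subsets of the input appear in [23] and the work discussed there. The idea that sampling can turn a weaker guarantee into DP appears in [14]. Rejection sampling removes $\delta$ in the local model [6], and repetition with random stopping is from [24]. Our lower bounds are packing arguments in the style of [3, 17].

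**Adaptive analysis and PCA.** Using privacy and likelihood-ratio bounds to control adaptive queries follows [11]. The thin-slab argument is adapted from the analysis of saddle points in [20]. Scaling the noise to the spread of the gradients is the central idea of [25]. Recent work extends approximately private PCA to the gap-free setting [13, 15] and to several components [10].

## B Lower bounds

The standard facts used from here on are collected in Appendix F.

### B.1 Proof of Theorem 5.3

Choose a unit vector $u$ with $\sum_i\langle u,x_i\rangle_+^2\ge\|K\|/2$. Order the records so that $\langle u,x_i\rangle$ is nonincreasing. Since $\sum_{k\le n}1/k\le\log(en)$, some $k$ satisfies
$$\langle u,x_k\rangle_+^2\ge\frac{\|K\|}{2k\log(en)}.$$
Let $U=[k]$ and $\bar x=\sum_{i\in U}x_i$. Then $\|\bar x\|^2\ge k^2\langle u,x_k\rangle^2\ge Ck/(2\varepsilon)$. As $\|\bar x\|\le k$, we also have $\varepsilon k\ge C/2$. Put $r=q\|\bar x\|$, so that $r^2\ge C\varepsilon k/5000$.

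Since $D\ge Cn$, there is a set $\mathcal V$ of $\lceil e^{2\varepsilon k}\rceil$ unit vectors with pairwise inner products at most $1/2$. For $v\in\mathcal V$, choose an orthogonal $O_v$ with $qO_v\bar x=rv$, and let $S_v=(O_vx_i\,\mathbb I\{i\in U\})_i$.

The reference transcript on $S_v$ is $y=rv+\xi+z$, where the sampling error satisfies $\mathbb E\|\xi\|^2\le qk\le100r^2/C$. Maximizing $\langle y,v'\rangle$ over $v'\in\mathcal V$ recovers $v$ if $\|\xi\|<r/8$ and $\max_{v'}|\langle z,v'\rangle|<r/8$. For large $C$, this fails with probability at most
$$6400/C+2|\mathcal V|e^{-r^2/128}\le1/4.$$

Suppose an $\varepsilon$-DP algorithm were within distance $1/4$ on every $S_v$. Then its output on $S_v$ would decode to $v$ with probability at least $1/2$. The all-zero dataset differs from $S_v$ in $k$ records, so on that dataset the output would decode to $v$ with probability at least $e^{-\varepsilon k}/2$. Summing over $v$ gives $e^{\varepsilon k}\le2$, a contradiction. ∎

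### B.2 Proof of Theorem 6.4

Take a set $\mathcal V$ of at least $e^{c_0d}$ unit vectors orthogonal to $e_1$, with pairwise inner products at most $1/2$, where $c_0\le1$ is universal. Let $\eta=c_0d/(8\varepsilon n)\le1$, and consider any distributions $P_v=(1-\eta)P_0+\eta P_v'$.

We claim that no $\varepsilon$-DP algorithm identifies every $v$ with probability at least $1/2$. Samples from $P_v^n$ and $P_0^n$ can be coupled to differ in at most $4\eta n$ records with probability at least $3/4$. Such an algorithm would therefore output $v$ under $P_0^n$ with probability at least $e^{-4\varepsilon\eta n}/4$. Summing over $v$ gives $e^{c_0d/2}\le4$, which is false for large $d$.

*PCA.* Let $\alpha=\min\{1/2,\kappa\gamma\sqrt\eta\}$ and $u_v=\sqrt{1-\alpha^2}\,e_1+\alpha v$. Define
$$\Sigma_v=(1-1/\kappa)\mathbf I+u_vu_v^\top/\kappa,\qquad\Sigma_0=(1-1/\kappa)\mathbf I+e_1e_1^\top/\kappa.$$
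Let $P_0$ be the point mass at $\Sigma_0$, and $P_v'$ the point mass at $\Sigma_0+(\Sigma_v-\Sigma_0)/\eta$. Then $P_v$ has mean $\Sigma_v$. Since $\|\Sigma_v-\Sigma_0\|=\alpha/\kappa$, the variance in Assumption 1 is at most $\alpha^2/(\kappa^2\eta)\le\gamma^2$. For $v\ne v'$ we have $1/2\le\langle u_v,u_{v'}\rangle\le1-\alpha^2/2$, so $\sin(u_v,u_{v'})\ge\alpha/\sqrt2$. The sine is a metric on lines, so error below $\alpha/3$ identifies $v$.

*Convex optimization.* Let $f(w;x)=-\langle w,x\rangle$. Let $P_0$ and $P_v'$ be the point masses at $0$ and $\Gamma v/\sqrt\eta$. The excess risk is $\Gamma\sqrt\eta\,(1-\langle w,v\rangle)$. If it is below $\Gamma\sqrt\eta/8$, then $\|w-v\|<1/2$, which identifies $v$. ∎

## C The analysis of PURIFY

### C.1 Proof of Theorem 5.1

**Computing the penalty.** Suppose $\|K_B\|\le1$. The Hessian of $\Psi$ lies between $-2\mathbf I$ and $-\mathbf I$, so $\Psi$ has a unique maximizer $a^*$ on the nonnegative orthant. The update in Algorithm 1 is projected gradient ascent with step $1/2$. It is a contraction with factor $1/2$ and fixed point $a^*$. Its iterates therefore satisfy
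$$\|a^{(j)}-a^*\|\le2^{-j}\|a^*\|,\qquad\|a^*\|\le2\|a^{(1)}\|\le\|b\|\le\|z\|.$$
For a concave function with $2$-Lipschitz gradient, one such step satisfies $\Psi(a')-\Psi(a^{(j+1)})\le\|a'-a^{(j)}\|^2$ for every feasible $a'$. Taking $a'=a^{(j)}$ and $a'=a^*$ shows that the final iterate $a$ obeys
$$\max\{0,\Psi(a^*)-1\}\le\Psi(a)\le\Psi(a^*).$$

Given $B$, let $\tilde h_B(y)$ be the density of producing and accepting $y$ in one trial. We have shown that $h_B\le\tilde h_B\le e\,h_B$. Lemma 4.1 now gives
$$\tilde h_B(y)\le e^3\,\tilde h_{B\setminus i}(y)\qquad\text{for all }y\text{ and }i\in B.\tag{5}$$

**One trial.** Let $H_S(y)=\mathbb E_B\tilde h_B(y)$. Let $S,S'$ differ in record $i$, and let $H^-(y)=\mathbb E[\tilde h_B(y)\mid i\notin B]$. This function is the same for both datasets. By (5), both $H_S(y)$ and $H_{S'}(y)$ lie between $(1-q)H^-(y)$ and $(1-q+qe^3)H^-(y)$. Hence they agree within the factor
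$$1+\frac{qe^3}{1-q}\le e^{\varepsilon/2}.$$
So do the acceptance probabilities $Z_S=\int H_S$ and $Z_{S'}$.

**Repetition.** PURIFY returns $\bot$ with probability $\alpha(Z_S)$ and returns $y$ with density $\beta(Z_S)H_S(y)$, where
$$\alpha(Z)=\frac1M\sum_{m=0}^{M-1}(1-Z)^m,\qquad\beta(Z)=\frac1M\sum_{m=0}^{M-1}\sum_{j=0}^{m-1}(1-Z)^j.$$
Both functions are nonincreasing on $[0,1]$. The functions $Z\alpha(Z)=(1-(1-Z)^M)/M$ and $Z\beta(Z)=1-\alpha(Z)$ are nondecreasing. Changing $Z$ by a factor of at most $e^{\varepsilon/2}$ therefore changes $\alpha$ and $\beta$ by at most that factor. The output laws on $S$ and $S'$ agree within $e^\varepsilon$, which proves privacy.

**Utility.** Couple the first trial with the reference run. This trial takes place except with probability $1/M\le\zeta$. If the run is spread, then $\Psi(a)=0$ and it is accepted. By Lemma 3.1 and a union bound, the probability that some $i\in B$ has both $\langle z,g_i\rangle>1$ and $\|g_i\|^2\le1/(2\log(n/\zeta))$ is at most $\zeta$. This gives the total variation bound.

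**Running time.** Forming $K_B$ and $b$ takes $O(|B|^2D)$ operations. Symmetric Gaussian elimination decides whether $\mathbf I-K_B\succeq0$ in $O(|B|^3)$ operations. Each update of $a$ takes $O(|B|^2)$. ∎

### C.2 Proof of Corollary 5.2

Let $\tau=1/(2\log(n/\zeta))$. Apply Lemma F.1 to $X_i=\mathbb I\{i\in B\}\,x_ix_i^\top/\tau$ on the span of the data, with $\mu=q\|K\|/\tau\le1/(50\tau)$. This gives $\mathbb P(\|K_B\|>1)\le ne^{-1/(2\tau)}=\zeta$. Now apply Theorem 5.1. ∎

## D The analysis of adaptive mean estimation

### D.1 Proof of Theorem 6.1

Privacy follows from Theorem 5.1. For utility, fix any coins of the querying algorithm and consider the reference run.

Let $\omega_i=x_i$ if $i\in B$, and $\omega_i=*$ otherwise. The $\omega_i$ are independent. We write $p_\omega,h_\omega$ for $p_B,h_B$. Put
$$\Delta_t=\sum_{i\in B}c_t(x_i)-n_0\mathbb E_Pc_t,\qquad\Xi=\sqrt{n_0d\Lambda}.$$
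Let $\mathcal G_t$ be the event that $\phi_1,\dots,\phi_t$ are admissible and that the following hold for every $s\le t$:

- **(a)** $\big\|\sum_{i\in B}c_s(x_i)c_s(x_i)^\top\big\|\le16n_0$;
- **(b)** $\|\Delta_s\|\le30\,\Xi$;
- **(c)** $\sum_{r\le s}\langle z_r,c_r(x_i)\rangle/(n_0\sigma)\le1$ for all $i\in B$;
- **(d)** $\sum_{r\le s}\langle z_r,\Delta_r\rangle/(n_0\sigma)\le2d\Lambda$.

We bound the probability that $\mathcal G_{t-1}$ holds and $\phi_t$ is admissible, but one of these conditions fails at $s=t$. Below, $y$, $p_\omega$ and $h_\omega$ refer to the protocol formed by the first $t-1$ rounds. For $t=1$ both densities equal one. The query $\phi_t$ and its admissibility are determined by $y$. We use $(n_0\sigma)^2=900Tn_0$ throughout.

**Condition (a).** The Gram matrix of a run is the sum of the Gram matrices of its rounds. On $\mathcal G_{t-1}$ its norm is therefore at most $16/900$. Together with (c), this shows that the first $t-1$ rounds are spread. Hence $p_\omega(y)=h_\omega(y)$ on $\mathcal G_{t-1}$, and the probability in question is at most
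$$\int_{\{y:\ \phi_t\text{ admissible}\}}\mathbb E_\omega\big[h_\omega(y)\,\mathbb I\{\text{(a) fails at }t\}\big]\,dy.\tag{6}$$

Fix such a $y$ with $\mathbb E_\omega h_\omega(y)>0$. Let $\mathbb Q$ be the law of $\omega$ reweighted by $h_\omega(y)$ and normalized. Let $P_i$ be the law of $x_i$. Comparing with the value $\omega_i=*$ and using Lemma 4.1, we get
$$\mathbb Q(\omega_i\in dx\mid\omega_{-i})\le\frac{e^2q}{1-q}\,P_i(dx)\qquad(x\ne*).$$
By averaging, the same bound holds conditionally on $\omega_{<i}$.

The matrices $X_i=\mathbb I\{i\in B\}\,c_t(x_i)c_t(x_i)^\top/R^2$ satisfy $0\preceq X_i\preceq\mathbf I$. By admissibility,
$$\sum_i\mathbb E_{\mathbb Q}[X_i\mid\omega_{<i}]\preceq\frac{e^2n_0}{(1-q)R^2}\,\mathbb E_P[\phi_t\phi_t^\top]\preceq7.55\,\Lambda\,\mathbf I.$$
Lemma F.1 gives $\mathbb Q(\|\sum_iX_i\|>16\Lambda)\le de^{-3\Lambda}$. Since $\int\mathbb E_\omega h_\omega(y)\,dy\le1$, the integral (6) is at most $de^{-3\Lambda}$.

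**Condition (b).** Let $p_0$ be the transcript density of the process in which each sum $\sum_{i\in B}c_s(x_i)$ is replaced by $n_0\mathbb E_Pc_s$. It does not depend on $\omega$. Let $\bar\Delta=(\Delta_s/(n_0\sigma))_{s<t}$. On $\mathcal G_{t-1}$, condition (b) gives $\|\bar\Delta\|^2\le d\Lambda$. With (d), this yields
$$\frac{p_\omega(y)}{p_0(y)}=\exp\big(\langle z,\bar\Delta\rangle+\tfrac12\|\bar\Delta\|^2\big)\le e^{2.5d\Lambda}.\tag{7}$$

Put $\theta=n_0/\Xi$. For a unit vector $u$, define
$$W_u=\sum_{i\in B}\mathrm{clip}_\theta\langle u,c_t(x_i)\rangle-n_0\,\mathbb E_P\,\mathrm{clip}_\theta\langle u,c_t\rangle.$$
Every real $s$ satisfies $|s-\mathrm{clip}_\theta s|\le s^2/(4\theta)$. So if $\phi_t$ is admissible and (a) holds at $t$, then
$$\langle u,\Delta_t\rangle\le W_u+\frac{17n_0}{4\theta}=W_u+4.25\,\Xi.$$
If (b) nevertheless fails, then $W_u>10\,\Xi$ for some $u$ in a fixed $1/2$-net of the sphere of size at most $5^d$.

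For fixed $y$, under the original law of $\omega$, the variable $W_u$ is a sum of independent centered terms bounded by $2\theta$, with total variance at most $n_0$. Bernstein's inequality gives $\mathbb P(W_u>10\,\Xi)\le e^{-6.5d\Lambda}$. Integrating against $p_0$ and using (7), the probability that (a) holds and (b) fails is at most
$$e^{2.5d\Lambda}\cdot5^d\cdot e^{-6.5d\Lambda}\le e^{-2d\Lambda}.$$

**Conditions (c) and (d).** Clipping gives $\sum_r\|c_r(x_i)\|^2/(n_0\sigma)^2\le1/(900\Lambda)$. By Lemma 3.1, (c) fails with probability at most $ne^{-450\Lambda}$. If (b) holds through round $t$, then $\sum_{r\le t}\|\Delta_r\|^2/(n_0\sigma)^2\le d\Lambda$. By the same lemma, the probability that this holds and (d) fails is at most $e^{-2d\Lambda}$.

**Conclusion.** Summing over $t$, the failure probability is at most $T(d+n+2)e^{-\Lambda}\le\zeta$. Outside this event, $\mathcal G_t$ holds whenever the first $t$ queries are admissible.

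For an admissible query and a unit vector $u$, the Cauchy–Schwarz and Markov inequalities give
$$|\mathbb E_P\langle u,\phi_t-c_t\rangle|\le P(\|\phi_t\|>R)^{1/2}\le\sqrt d/R=\Xi/n_0.$$
With (b), this gives $\|e_t\|\le31\,\Xi/n_0=\rho$. Finally, on $\mathcal G_T$ the whole run is spread. By Theorem 5.1 it is returned, outside a further event of probability $\zeta$. ∎

### D.2 Proof of Corollary 6.2

The population loss is $\Gamma$-Lipschitz, so we may assume $n_0\ge1$. Take $T=\lceil n_0\rceil$ and $\zeta=0.001$, so that $\sigma\le43$. Ask the admissible queries $\phi_t=\nabla f(w_t;\cdot)/\Gamma$. Let $w_{t+1}$ be the projection of $w_t-\eta\hat\mu_t$ onto $\mathcal W$, and return the average iterate.

With probability at least $1-3\zeta$, the conclusions of Theorem 6.1 hold and $\|z_t\|\le\sqrt d+\sqrt{2\Lambda}$ for all $t$. Then $\|\hat\mu_t\|\le G:=C\sqrt{d\Lambda}$. Let $w^*$ be a minimizer and take $\eta=W/(G\sqrt T)$. Telescoping $\|w_t-w^*\|^2$ gives
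$$\sum_t\langle\hat\mu_t,w_t-w^*\rangle\le WG\sqrt T.$$
By Lemma 3.1, $\sum_t\langle z_t,w^*-w_t\rangle\le W\sqrt{2T\Lambda}$ except with probability $\zeta$. By convexity, the excess risk is at most
$$\frac\Gamma T\sum_t\langle\hat\mu_t-e_t-\sigma z_t,\,w_t-w^*\rangle\le\Gamma W\Big(\frac G{\sqrt T}+\rho+\sigma\sqrt{\frac{2\Lambda}T}\Big)\le C\,\Gamma W\sqrt{\frac{d\Lambda}{n_0}}.\qquad∎$$

## E The analysis of purely private PCA

We have $\lambda_1=1$, so $\mathbb E(u^\top Av)^2\le\Gamma^2$ for all unit $u,v$. Define
$$H_i=\mathbb I\{i\in B\}\,\bar A_i/\Gamma,\qquad c_i(w)=\mathrm{clip}_R(H_iw),\qquad F(w)=\frac\Gamma{n_0}\sum_ic_i(w).$$
While $\|w_t\|\le1$, the search stage asks admissible queries and follows
$$w_{t+1}=\big(F(w_t)+\Gamma\sigma z_t\big)/\lambda.\tag{8}$$
Call $w$ *regular* if $\|\sum_ic_i(w)c_i(w)^\top\|\le16n_0$. The zero vector is regular.

### E.1 The clipping bias is Lipschitz

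**Lemma E.1.** Let $L=C\,\Gamma\Lambda\sqrt{d/n_0}$ for a large enough $C$. With probability at least $0.998$ over the data and $B$, all regular $w,w'$ satisfy
$$\|F(w)-F(w')-\Sigma(w-w')\|\le L\|w-w'\|.$$

*Proof.* We first bound three quantities that do not depend on $w,w'$. With $\theta=\sqrt{n_0/d}$, let
$$Y_1=\Big\|\sum_iH_i^\top H_i\Big\|^{1/2},\qquad Y_2=\Big\|\sum_iH_i-\frac{n_0\Sigma}\Gamma\Big\|,\qquad Y_3=\sup_{\|u\|=\|v\|=1}\sum_i\big(|u^\top H_iv|-\theta\big)_+.$$

We have $\|H_i\|^2\le n_0d$ and $\sum_i\mathbb EH_i^\top H_i\preceq n_0d\,\mathbf I$. Lemma F.1 gives $\mathbb EY_1^2\le Cn_0d\Lambda$, and the same bound holds for $\mathbb E\|\sum_iH_iH_i^\top\|$. By Lemma F.2, independent random signs $\chi_i$ then satisfy
$$\mathbb E\Big\|\sum_i\chi_iH_i\Big\|\le C\Lambda\sqrt{n_0d}.$$

Since $\mathbb E\|A\|_F^2\le d^2\Gamma^2$, we have $\mathbb P(\bar A\ne A)\le d/n_0$. The Cauchy–Schwarz inequality gives $\|\mathbb E\bar A-\Sigma\|\le\Gamma\sqrt{d/n_0}$. For fixed $u,v$, the sum in $Y_3$ has expectation at most $n_0/(4\theta)\le\sqrt{n_0d}$. Lemma F.3 therefore bounds both $\mathbb EY_2$ and $\mathbb EY_3$ by $C\Lambda\sqrt{n_0d}$. By Markov's inequality, with probability at least $0.998$,
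$$\sqrt\Lambda\,Y_1+Y_2+Y_3\le C\Lambda\sqrt{n_0d}.\tag{9}$$

Now let $w,w'$ be regular and put $\xi=w-w'$. Write $c_i(w)=s_iH_iw$ with $s_i=R/\max\{R,\|H_iw\|\}$, and define $s_i'$ from $w'$ in the same way. If $s_i\ge s_i'$, then
$$c_i(w)-c_i(w')=s_i'H_i\xi+\Big(1-\frac{s_i'}{s_i}\Big)c_i(w),\qquad0\le1-\frac{s_i'}{s_i}\le\frac{\|H_i\xi\|}R.$$
The case $s_i<s_i'$ is symmetric. By regularity, the matrices with columns $c_i(w)$ and $c_i(w')$ each have norm at most $4\sqrt{n_0}$. Therefore
$$\Big\|\sum_i\big(c_i(w)-c_i(w')\big)-\sum_i\min\{s_i,s_i'\}H_i\xi\Big\|\le\frac{8\sqrt{n_0}}R\,Y_1\|\xi\|=8\sqrt\Lambda\,Y_1\|\xi\|.$$

Each index with $s_i<1$ contributes $R^2$ to $\sum_i\|c_i(w)\|^2\le16n_0d$, and likewise for $w'$. So at most $32d\Lambda$ indices have $\min\{s_i,s_i'\}<1$. Hence
$$\Big\|\sum_i\big(1-\min\{s_i,s_i'\}\big)H_i\Big\|\le32d\Lambda\theta+Y_3=32\Lambda\sqrt{n_0d}+Y_3.$$
Combine the last two displays with the definition of $Y_2$, apply (9), and multiply by $\Gamma/n_0$. ∎

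### E.2 Proof of Theorem 6.3

The output is a function of the transcript, so privacy follows from Theorem 5.1. The hypothesis gives $d,\kappa\le n$. Hence $T=O(\kappa\ell^2)$ and $\Lambda=O(\ell)$, and the running time is polynomial.

Put $N=\sqrt{T_0}\,(\sqrt d+\sqrt{2\Lambda})$. Fix $C_1$ large, then $C_2$, and then the constant in the hypothesis, so that
$$T_0\rho+4\kappa L/\Gamma+2\sigma N\le\nu,\qquad\Gamma\nu\le1/16.\tag{10}$$
In particular $L\le1/(64\kappa)$. Let $Q=\mathbf I-v_1v_1^\top$. Then $\|\Sigma Q\|\le1-1/\kappa$ and $\|\Sigma Q\|/\lambda\le1-1/(2\kappa)$.

We work with the reference run, on the events of Theorem 6.1 and Lemma E.1. We also need a bound on the accumulated noise. Number the noise vectors within each block from $1$. For $k\le T_0$, consider $\sum_{t\le k}(\Sigma/\lambda)^{k-t}Qz_t$ in the search block and $\sum_{t\le k}\Sigma^{k-t}z_t$ in each later block. These are $T$ centered Gaussian vectors with covariance at most $T_0\mathbf I$. All of them have length at most $N$, except with probability $Te^{-\Lambda}\le\zeta$.

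**The search leaves the unit ball.** Call a run *stuck* if $w_1,\dots,w_{T_0+1}$ lie in the unit ball and $w_1,\dots,w_{T_0}$ are regular. Fix data and $B$ satisfying Lemma E.1, and fix all the noise except $\langle z_1,v_1\rangle$. Suppose that two values $b,b'$ of this coordinate both give stuck runs. Let $\xi_t$ be the difference between their iterates. Then $\xi_2=(\Gamma\sigma/\lambda)(b-b')v_1$.

Write $\alpha_t=|\langle\xi_t,v_1\rangle|$. If $2\le t\le T_0$ and $\|Q\xi_t\|\le\alpha_t$, then (8) and Lemma E.1 give
$$\lambda\alpha_{t+1}\ge(1-\sqrt2L)\,\alpha_t,\qquad\lambda\|Q\xi_{t+1}\|\le(1-1/\kappa+\sqrt2L)\,\alpha_t.$$
Thus $\|Q\xi_{t+1}\|\le\alpha_{t+1}$ and $\alpha_{t+1}\ge(1+\frac1{4\kappa})\alpha_t$. By induction, and since $\Gamma\sigma/\lambda\ge n^{-1/2}$,
$$2\ge\alpha_{T_0+1}\ge\Big(1+\frac1{4\kappa}\Big)^{T_0-1}\frac{|b-b'|}{\sqrt n}.$$
For large $C_1$ this forces $|b-b'|\le0.001$. The coordinate is a standard Gaussian, so the run is stuck with probability at most $0.001$.

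By Theorem 6.1, every iterate queried during the search is regular. So, outside the events already counted, there is a first $k\le T_0$ with $\|w_{k+1}\|>1$.

**The exit point is near $\pm v_1$.** Lemma E.1 with $w'=0$ gives $\|F(w_t)-\Sigma w_t\|\le L$ for $t\le k$. Unrolling (8), and using $\lambda\ge1/2$ and (10), we obtain
$$\|Qw_{k+1}\|\le4\kappa L+2\Gamma\sigma N\le\Gamma\nu\le1/16.$$
The unit vector in step 2 therefore satisfies $\|Qw\|\le1/2$.

**Each refinement block halves the error bound.** Suppose a block starts at a unit vector $w^{(0)}$ with $\|Qw^{(0)}\|\le r$, where $16\gamma\nu\le r\le1/2$. Since $\nu\le1/16$, we have $s\nu=2(\gamma+r)\nu\le r/4$.

If all queries so far have been admissible, Theorem 6.1 gives $w^{(k)}=\Sigma w^{(k-1)}+s(e_k+\sigma z_k)$. Hence
$$\|w^{(k)}-\Sigma^kw^{(0)}\|\le s(T_0\rho+\sigma N)\le r/4.\tag{11}$$
It follows that $\|w^{(k)}\|\le2$ and $\|Qw^{(k)}\|\le2r$, and these bounds also hold for $k=0$. For every unit vector $u$ we then have
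$$\mathbb E\langle u,(A-\mathbf I)w^{(k)}\rangle^2\le\gamma^2\|w^{(k)}\|^2+\|Qw^{(k)}\|^2\le s^2.$$
So the next query is admissible, and (11) holds throughout the block by induction.

For large $C_1$ we have $(1-1/\kappa)^{T_0}\le0.01$. At the end of the block,
$$\|Qw^{(T_0)}\|\le0.26\,r,\qquad\|w^{(T_0)}\|\ge\sqrt{1-r^2}-r/4\ge0.74.$$
After normalization, $\|Qw\|\le r/2$.

**Conclusion.** Since $2^{-J}\le\gamma/n<16\gamma\nu$, refinement stops at some $j\le J$, with $\sin(w,v_1)\le2^{-j}<16\gamma\nu$. Every query was admissible, so PURIFY returns this run. The total failure probability is at most $2\zeta+0.002+\zeta+0.001<0.01$. ∎

## F Technical lemmas

**Lemma F.1 (Matrix Chernoff bound for adapted sequences [26]).** Let $X_1,\dots,X_n$ be an adapted sequence of $d\times d$ matrices with $0\preceq X_i\preceq\mathbf I$. Suppose $\|\sum_i\mathbb E[X_i\mid\mathcal F_{i-1}]\|\le\mu$ almost surely. Then
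$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge s\Big)\le d\,e^{(e-1)\mu-s}.$$
Integrating this bound gives $\mathbb E\|\sum_iX_i\|\le2\mu+\log d+1$.

**Lemma F.2 ([27, Theorem 4.1.1]).** For fixed $d\times d$ matrices $H_i$ and independent uniform signs $\chi_i$,
$$\mathbb E\Big\|\sum_i\chi_iH_i\Big\|\le\sqrt{2\log(2d)}\,\max\Big\{\Big\|\sum_iH_iH_i^\top\Big\|,\Big\|\sum_iH_i^\top H_i\Big\|\Big\}^{1/2}.$$

**Lemma F.3 (Symmetrization and contraction [28, Chapter 6]).** For independent bounded random matrices $H_i$, independent uniform signs $\chi_i$, and a $1$-Lipschitz function $\varphi$ with $\varphi(0)=0$,
$$\mathbb E\sup_{\|u\|=\|v\|=1}\sum_i\big(\varphi(u^\top H_iv)-\mathbb E\varphi(u^\top H_iv)\big)\le2\,\mathbb E\Big\|\sum_i\chi_iH_i\Big\|.$$

**Lemma F.4 (Standard facts; see [28]).**

1. A sum of independent centered variables bounded by $b$, with total variance at most $V$, exceeds $s$ with probability at most $\exp(-s^2/(2V+2bs/3))$.
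2. A centered Gaussian vector in $\mathbb R^d$ with covariance at most $\tau^2\mathbf I$ has length above $\tau(\sqrt d+\sqrt{2s})$ with probability at most $e^{-s}$.
3. The unit sphere in $\mathbb R^d$ has a $1/2$-net $\mathcal U$ of size at most $5^d$, and $\|x\|\le2\max_{u\in\mathcal U}\langle u,x\rangle$ for all $x$.
4. There are at least $e^{cd}$ unit vectors in $\mathbb R^d$ with pairwise inner products at most $1/2$.
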